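# Best Possible Second Order Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly what the gradient and the Hessian at a point can tell about local maximality on an arbitrary subset of ℝⁿ, once the order of the Taylor remainder of the objective is prescribed. New second order tangent sets, generated by several feasible sequences at a time, yield a necessary condition and a sufficient condition, and neither can be improved. For smooth objectives and n ≥ 2, both are strictly sharper than the known no-gap conditions.

**Key words.** Optimality conditions, second order tangent sets, sufficiency of jets, Helly's theorem.

## 1 Introduction

Second order conditions on an arbitrary feasible set were obtained by Penot [14] and by Cambini, Martein and Vlach [6], and were refined by Cambini and Martein [5] through projected tangent sets. Later work uses second subderivatives and curvature functionals [7, 15], or treats nonconvex constraint systems, directional optimality and analytic sets [2, 12, 13]. In this theory the sufficient conditions yield quadratic growth, and at best the necessary conditions differ from them by a non strict inequality. The case of equality is left to higher order conditions (see, for instance, [10]), which require higher derivatives of the objective.

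We show that part of the case of equality can be decided from the gradient and the Hessian alone, and we determine exactly which part. The only additional information used is a gauge for the Taylor remainder. Every twice differentiable function has one. For a given gauge we prove the following.

- A necessary condition and a sufficient condition hold on every set (Theorems 3 and 4). For each pair of derivatives which they leave undecided, both outcomes occur (Theorem 5).
- At a non critical point, the conditions of [5] are what remains when the gauge is unknown. For n ≥ 2 and every gauge, the new conditions are strictly sharper (Corollary 2).
- Smoothness beyond $C^{3,1}$, even analyticity, gives no further condition (Corollary 1).
- At a non critical point it is enough to couple $1+\binom{n+1}{3}$ feasible sequences. For gauges which are $o(t^3)$ this number cannot be lowered, even on convex sets (Theorem 6).

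Several ideas come from elsewhere. Judging a condition against all problems with the same derivatives is the point of view of Gfrerer [9], for twice differentiable data, and of the theory of sufficiency of jets [1, 11]. Our sufficient condition is a one-sided, constrained relative of the criteria of that theory. Limits of combinations of point evaluations, and Helly's theorem, are standard tools in Whitney's extension problem [3, 8]. Frames of sequences are used in [4]. The main contribution here is the exact necessary condition, together with the sharp number of sequences.

## 2 Statement of the problem

We study

$$P:\quad \max f(x),\quad x\in S,$$

where S is any subset of the Euclidean space ℝⁿ and f is twice differentiable at $x_0\in S$. After a translation, $x_0=0$ and $f(x_0)=0$. Gradients are row vectors, and a prime on a vector denotes transposition. We put

$$g=f'(x_0),\qquad H=f''(x_0),\qquad q(x)=gx+\tfrac12x'Hx,$$

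and call $j=(g,H)$ the *jet* of f. The Bouligand tangent cone is denoted by $S'(x_0)$.

We first recall the results of [5], where $g\ne0$. Let $z^*$ be the projection of z on the line spanned by $g'$. Consider all sequences $x_k\in S$ and $\alpha_k\to+\infty$ with $\alpha_kx_k\to d$.

- $T_2^*(S,x_0,d)$ is the set of limits of $2\alpha_k(\alpha_kx_k-d)^*$.
- $T_0^*(S,x_0,d)$ is the set of limits of $\beta_k(\alpha_kx_k-d)^*$, where $\beta_k\to+\infty$ and $\beta_k/\alpha_k\to0$.

We shall apply the next two theorems only to $C^2$ functions.

**Theorem 1** ([5, Theorem 3]). If $x_0$ is a local maximizer, then:

i) $gd\le0$ for all $d\in S'(x_0)$;

ii) for every nonzero $d\in S'(x_0)\cap\ker g$, we have $gw+d'Hd\le0$ on $T_2^*(S,x_0,d)$ and $gw\le0$ on $T_0^*(S,x_0,d)$.

**Theorem 2** ([5, Theorem 4]). Suppose that i) holds and that, for every unit vector $d\in S'(x_0)\cap\ker g$, we have $gw+d'Hd<0$ on $T_2^*(S,x_0,d)$ and $gw<0$ on $T_0^*(S,x_0,d)\setminus\{0\}$. Then $x_0$ is a local maximizer.

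The following examples show that neither theorem exhausts the information carried by the jet.

**Example 1.** Let $S=\{(x_1,x_2,x_3): x_3\ge x_2^2,\ x_3\ge|x_1|\}$ and $q=-x_3+x_2^2+x_1x_2$. On S we have $v=x_3-x_2^2\ge0$, so that for $|x_2|\le1$

$$q\le -v+|x_2|(v+x_2^2)\le|x_2|^3 .$$

Hence the $C^2$ function $q-|x_2|^3$ has a local maximum at $x_0$, and the jet satisfies Theorem 1.

Now let f be any $C^3$ function with this jet. At the two feasible points $x_\pm=(\pm t^2,\pm t,t^2)$ we have $q=t^3$, while the cubic terms of f cancel in the sum up to $O(t^4)$. Thus $f(x_+)+f(x_-)=2t^3+o(t^3)$, and $x_0$ is never a local maximizer. Note that S is convex and satisfies Slater's condition.

**Example 2.** Let $S=\{(y,z):z\ge|y|^{5/2}\}$ and $q=-z$. The $C^2$ function $q+\|x\|^{9/4}$ has no local maximum at $x_0$, so the conditions of Theorem 2 fail. On the other hand, $q\le-c\|x\|^{5/2}$ on S near $x_0$ for some $c>0$. Therefore every $C^3$ function with this jet has a strict local maximum at $x_0$.

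In order to treat all degrees of smoothness at once, we use the following notion.

**Definition 1.** A *gauge* is a $C^2$ function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=\varphi'(0)=\varphi''(0)=0$ and $\varphi(t)\ge t^4$ on $[0,1]$. We write $f\in F_\varphi$ if f is twice differentiable at $x_0$ and, for some cubic form p,

$$f(x)=q(x)+p(x)+O(\varphi(\|x\|)).\tag{1}$$

The function $\varphi(\|x\|)$ is of class $C^2$ and has zero jet. By Taylor's theorem, functions of class $C^{2,s-2}$ $(2<s\le3)$ or $C^{3,s-3}$ $(3<s\le4)$ belong to $F_\varphi$ with $\varphi(t)=t^s$. The next lemma, applied to $f-q$, shows that every twice differentiable f belongs to some $F_\varphi$.

**Lemma 1.** If r is defined on a subset of ℝⁿ and $r(x)=o(\|x\|^2)$, then there is a gauge with $|r(x)|\le\varphi(\|x\|)$ for small $x\neq0$.

*Proof.* Let $\omega(t)$ be the smaller of 1 and $\sup\{|r(x)|/\|x\|^2:0<\|x\|\le t\}$, with $\sup\emptyset=0$. Put

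$$\eta(t)=12t^2+8\int_2^3\omega(ts)\,ds,\qquad \varphi(t)=\int_0^t(t-u)\eta(u)\,du .$$

The function η is continuous and nondecreasing, with $\eta(0)=0$. Hence φ is a gauge, and $\varphi(t)\ge \frac{t^2}{8}\eta(t/2)\ge t^2\omega(t)$. ♦

## 3 New second order optimality conditions

Fix a gauge φ. From now on g may vanish, unless otherwise stated. We identify a cubic form p with a symmetric tensor, so that $p(x)=\langle p,x^{\otimes3}\rangle$. Tensors carry the Euclidean norm, for which $\|x^{\otimes3}\|=\|x\|^3$.

An *m-cluster* μ consists of points $x_1,\dots,x_m\in S$ with $0<\|x_i\|\le1$ and of weights $\lambda_i\ge0$, not all zero. Its *radius* is $\max_i\|x_i\|$. We set

$$\rho(\mu)=\Big\|\sum_i\lambda_ix_i^{\otimes3}\Big\|+\sum_i\lambda_i\varphi(\|x_i\|),\qquad Z(\mu)=\frac1{\rho(\mu)}\sum_i\lambda_i\big(x_i,\tfrac12x_ix_i'\big).$$

The first term of ρ records the cancellation observed in Example 1. The point $Z(\mu)$ lies in the Euclidean space Y of pairs formed by a vector and a symmetric matrix. A jet acts on Y by $j\cdot(v,B)=gv+\operatorname{tr}(HB)$, so that

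$$j\cdot Z(\mu)=\frac1{\rho(\mu)}\sum_i\lambda_iq(x_i).\tag{2}$$

An orthonormal list $W=(w_1,\dots,w_r)$ in Y, possibly empty, is a *frame* of a sequence $\{z_k\}$ if

$$z_k=\tau_{1,k}w_1+\dots+\tau_{r,k}w_r+O(1),\qquad \tau_{i,k}\to+\infty,\qquad \tau_{i+1,k}/\tau_{i,k}\to0 .$$

We denote by $\operatorname{sgn}(j,W)$ the sign of the first nonzero number among $j\cdot w_1,\dots,j\cdot w_r$. It is 0 if there is no such number.

**Definition 2.** The *second order tangent set of multiplicity m*, denoted by $T^m_\varphi(S,x_0)$, is the set of all frames of sequences $\{Z(\mu_k)\}$, where the $\mu_k$ are m-clusters whose radii tend to 0.

These sets increase with m. They depend on the objective only through the gauge. Our conditions are

**(Nec$_m$)** $\ \operatorname{sgn}(j,W)\le0$ for all $W\in T^m_\varphi(S,x_0)$;

**(Suf)** $\ \operatorname{sgn}(j,W)<0$ for all $W\in T^1_\varphi(S,x_0)$.

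**Lemma 2.**

a) (Nec$_m$) holds if and only if there are $M\ge0$ and $\delta\in(0,1]$ such that

$$\sum_i\lambda_iq(x_i)\le M\rho(\mu)\quad\text{for all } m\text{-clusters of radius at most }\delta.\tag{3}$$

b) (Suf) holds if and only if

$$\frac{q(x)}{\|x\|^3+\varphi(\|x\|)}\to-\infty\quad\text{as }x\to0\text{ in }S\setminus\{0\}.\tag{4}$$

*Proof.* We first show that every sequence $\{z_k\}$ in a finite dimensional Euclidean space has a subsequence with a frame. If it has a bounded subsequence, take the empty frame. Otherwise, along a subsequence, $z_k/\|z_k\|\to w_1$ and $\tau_{1,k}=\langle z_k,w_1\rangle\to+\infty$. The remainder $z_k-\tau_{1,k}w_1$ is orthogonal to $w_1$ and is $o(\tau_{1,k})$, so we conclude by induction on the dimension.

If W is a frame of $\{z_k\}$, then $j\cdot z_k$ tends to $+\infty$, is bounded, or tends to $-\infty$, according as $\operatorname{sgn}(j,W)$ is 1, 0 or −1. Hence (Nec$_m$) fails exactly when $j\cdot Z(\mu_k)\to+\infty$ for some m-clusters with radii tending to 0. Likewise, (Suf) fails exactly when $j\cdot Z(\mu_k)$ is bounded below for some 1-clusters with radii tending to 0. Both statements now follow from (2). ♦

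**Theorem 3.** If $f\in F_\varphi$ and $x_0$ is a local maximizer of f over S, then (Nec$_m$) holds for every m.

*Proof.* By (1) there is $C\ge 0$ such that $q(x)\le-p(x)+C\varphi(\|x\|)$ for all small $x\in S$. Summing over a cluster of small radius, we get

$$\sum_i\lambda_iq(x_i)\le\|p\|\,\Big\|\sum_i\lambda_ix_i^{\otimes3}\Big\|+C\sum_i\lambda_i\varphi(\|x_i\|),$$

which gives (3). ♦

**Theorem 4.** If $f\in F_\varphi$ and (Suf) holds, then $x_0$ is a strict local maximizer of f over S.

*Proof.* By (1), $f(x)-q(x)=O(\|x\|^3+\varphi(\|x\|))$. Hence (4) remains true with f in place of q. ♦

We now prove that these two theorems cannot be improved. For a subspace V of dimension κ, the space of symmetric 3-tensors over V has dimension $\binom{\kappa+2}{3}$. We put

$$\nu(\kappa)=1+\binom{\kappa+2}{3}.$$

**Lemma 3.** Let π be the orthogonal projection on a subspace V of dimension κ. Let u be a real function on a set $A\subset\mathbb R^n$, and let $M\ge0$. Suppose that

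$$\sum_{i=1}^{\nu(\kappa)}\lambda_iu(x_i)\le M\Big\|\sum_{i=1}^{\nu(\kappa)}\lambda_i(\pi x_i)^{\otimes3}\Big\|\qquad\text{for all }x_i\in A,\ \lambda_i\ge0 .$$

Then there is a cubic form p on ℝⁿ with $u+p\le0$ on A.

*Proof.* Let B be the closed ball of radius M in the space of symmetric 3-tensors over V. For $x\in A$, the set

$$B_x=\{p\in B: u(x)+\langle p,(\pi x)^{\otimes3}\rangle\le0\}$$

is compact and convex. Take $\nu(\kappa)$ points $x_i\in A$, and let Δ be the unit simplex. By the minimax theorem,

$$\min_{p\in B}\max_{\lambda\in\Delta}\sum_i\lambda_i\big[u(x_i)+\langle p,(\pi x_i)^{\otimes3}\rangle\big]=\max_{\lambda\in\Delta}\Big[\sum_i\lambda_iu(x_i)-M\Big\|\sum_i\lambda_i(\pi x_i)^{\otimes3}\Big\|\Big]\le0 .$$

So any $\nu(\kappa)$ of the sets $B_x$ have a common point. They lie in a space of dimension $\nu(\kappa)-1$, and by Helly's theorem all of them have a common point p. The form $x\mapsto\langle p,(\pi x)^{\otimes3}\rangle$ has the required property. ♦

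In the sequel $\nu=\nu(\dim\ker g)$. Thus $\nu=1+\binom{n+1}{3}$ when $g\neq0$.

**Theorem 5.** Let $j=(g,H)$ be any jet.

a) If (Nec$_\nu$) holds, there are a cubic form p and a constant C such that $x_0$ is a strict local maximizer over S of

$$q(x)+p(x)-C\varphi(\|x\|).$$

In particular, (Nec$_\nu$) implies (Nec$_m$) for every m.

b) If (Suf) fails, there are a unit vector d and a constant C such that $x_0$ is not a local maximizer over S of

$$q(x)+C\big[(d'x)^3+\varphi(\|x\|)\big].$$

Both functions are of class $C^2$, belong to $F_\varphi$ and have jet j.

*Proof.* a) Let M and δ be given by (3) with $m=\nu$, and put $c=1+\frac12\|H\|$. Applied to a single point, (3) gives $q(x)\le M(\|x\|^3+\varphi(\|x\|))$ on S, and the right side is $o(\|x\|^2)$. After decreasing δ, we therefore have $gx\le c\|x\|^2$ for $x\in S$ with $\|x\|\le\delta$. Let

$$A=\{x\in S:\ 0<\|x\|\le\delta,\ gx\ge-c\|x\|^2\},$$

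and let π be the projection on $\ker g$. On A we have $\|x-\pi x\|\le c_1\|x\|^2$, where $c_1=c/\|g\|$ if $g\neq0$ and $c_1=0$ otherwise. Consequently, on A,

$$\|x^{\otimes3}-(\pi x)^{\otimes3}\|\le3\|x\|^2\|x-\pi x\|\le3c_1\|x\|^4\le3c_1\varphi(\|x\|).$$

Together with (3), this shows that $u(x)=q(x)-M(1+3c_1)\varphi(\|x\|)$ satisfies the hypothesis of Lemma 3 with $V=\ker g$. Let p be the resulting cubic form, and put $C=M(1+3c_1)+1$. On A,

$$q(x)+p(x)-C\varphi(\|x\|)\le-\varphi(\|x\|)<0.$$

At the other points of $S\setminus\{0\}$ with $\|x\|\le\delta$ we have $gx<-c\|x\|^2$, hence $q(x)<-\|x\|^2$. Since $p(x)=o(\|x\|^2)$, the function is negative at these points too when x is small. The last assertion of a) follows from Theorem 3.

b) By Lemma 2 there are $M\ge0$ and nonzero points $x_k\in S$ tending to 0 such that

$$q(x_k)\ge-M\big(\|x_k\|^3+\varphi(\|x_k\|)\big).$$

Along a subsequence, $x_k/\|x_k\|\to d$ and $(d'x_k)^3\ge\frac12\|x_k\|^3$. With $C=2M+1$, the function is positive at these points. ♦

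**Corollary 1.** Let $\mathcal C\subset F_\varphi$ be a class of functions which contains those constructed in Theorem 5. For every jet, exactly one of the following cases occurs.

1. (Suf) holds, and $x_0$ is a strict local maximizer for every $f\in\mathcal C$ with this jet.
2. (Nec$_\nu$) fails, and $x_0$ is a local maximizer for no $f\in\mathcal C$ with this jet.
3. (Nec$_\nu$) holds, (Suf) fails, and both outcomes occur among the functions of $\mathcal C$ with this jet.

This applies to $F_\varphi$ itself. With $\varphi=t^s$, it applies to $C^{2,s-2}$ $(2<s\le3)$ and to $C^{3,s-3}$ $(3<s\le4)$. With the single gauge $\varphi=t^4$, it applies to each of the classes $C^k$ $(4\le k\le\infty)$, to analytic functions and to polynomials.

*Proof.* Combine Theorems 3, 4 and 5. The function $\|x\|^s$ belongs locally to the stated Hölder class, and $\|x\|^4$ is a polynomial. ♦

Next we compare the new conditions with the previous ones.

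**Corollary 2.** Let $g\ne0$.

a) The conditions of Theorem 1 hold if and only if (Nec$_\nu$) holds for some gauge.

b) The conditions of Theorem 2 hold if and only if (Suf) holds for every gauge.

c) Let $n\ge2$ and let φ be any gauge. There are a set and a jet which satisfy the conditions of Theorem 1 but not (Nec$_1$). There are a set and a jet which satisfy (Suf) but not the conditions of Theorem 2.

*Proof.* Observe that $gw\ne0$ for every nonzero $w\in T_0^*(S,x_0,d)$. Hence, if $(g,H)$ satisfies the conditions of Theorem 1, then $(g,H-2\varepsilon I)$ satisfies those of Theorem 2 for every $\varepsilon>0$.

a) If (Nec$_\nu$) holds, apply Theorem 1 to the function of Theorem 5 a).

Conversely, by the observation and Theorem 2, each function $q-\varepsilon\|x\|^2$ has a local maximum at $x_0$. So $\max(q,0)=o(\|x\|^2)$ on S. Lemma 1 gives a gauge with $q(x)\le\varphi(\|x\|)$ on S near $x_0$, and (3) follows.

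b) If (Suf) fails for some gauge, the function of Theorem 5 b) shows that the conditions of Theorem 2 fail.

Conversely, let (Suf) hold for every gauge. Then $q\le-\varepsilon\|x\|^2$ on S near $x_0$ for some $\varepsilon>0$. Indeed, otherwise $\min(q,0)=o(\|x\|^2)$ along a sequence in $S\setminus\{0\}$ tending to 0, and Lemma 1 gives a gauge which violates (4). Now apply Theorem 1 to $q+\varepsilon\|x\|^2$ and use the observation.

c) Put $\psi(t)=t\,(t^3+\varphi(t))^{1/2}$. Then $\psi(t)=o(t^2)$ and $\psi(t)/(t^3+\varphi(t))\to+\infty$. Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$, and take

$$q=-z,\qquad S_\pm=\{x:z\ge\pm\psi(\|x\|)\}.$$

On $S_\pm$ we have $q\le\mp\psi(\|x\|)$, with equality at points of every small norm. So, for the gauge φ, (Nec$_1$) fails on $S_-$ and (Suf) holds on $S_+$.

By Lemma 1 there is another gauge which majorizes ψ near 0. For that gauge, (Nec$_\nu$) holds on $S_-$ and (Suf) fails on $S_+$. It remains to apply a) and b). ♦

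**Remark 1.** Let $g\neq0$. By Theorem 5 and Corollary 2, no condition on S and the jet which is valid for all $C^2$ objectives can be sharper than Theorems 1 and 2. Some information on the remainder is thus indispensable for any improvement. The comparison in Corollary 2 c) also holds against every such condition in [2, 6, 7, 12–15].

If $t^3=O(\varphi(t))$, then (Nec$_1$) gives $q(x)\le M'\varphi(\|x\|)$ on S near $x_0$, so one sequence is enough. For gauges which are $o(t^3)$, all ν sequences may be needed.

**Theorem 6.** Let $n\ge2$, $\nu=1+\binom{n+1}{3}$ and $\varphi(t)=o(t^3)$. There are a closed convex semialgebraic set $S\subset\mathbb R^n$ with nonempty interior and a jet with $g\ne0$ for which (Nec$_{\nu-1}$) holds and (Nec$_\nu$) fails.

*Proof.* Put $N=\nu-1$. The tensors $u^{\otimes3}$, $u\in\mathbb R^{n-1}$, span the N-dimensional space of symmetric 3-tensors over $\mathbb R^{n-1}$. Choose unit vectors $u_1,\dots,u_N$ whose cubes form a basis.

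Each coordinate of $u^{\otimes3}$ in this basis is a nonzero cubic form in u. So there is a unit vector $u_0$ at which none of these coordinates vanishes. Changing the signs of some $u_i$, we obtain

$$\sum_{i=0}^N\theta_iu_i^{\otimes3}=0,\qquad\theta_i>0 .$$

Up to a factor, this is the only linear relation among the cubes. Hence any N of them are independent, and the $u_i$ are distinct.

Let

$$\psi(y)=\|y\|^2\prod_{i=0}^N\Big(1-\frac{u_i'y}{\|y\|}\Big),\qquad\psi(0)=0.$$

This function is nonnegative and vanishes exactly on the rays through the $u_i$. It is of class $C^1$, with bounded Hessian away from 0. For small $\varepsilon,\delta>0$, the function $b(y)=\|y\|^2+\varepsilon\psi(y)-\|y\|^3$ is therefore convex on the ball $\|y\|\le\delta$. Take

$$S=\{(y,z):\|y\|\le\delta,\ z\ge b(y)\},\qquad q(y,z)=-z+\|y\|^2 .$$

Consider the ν-cluster with points $x_i=(tu_i,\,t^2-t^3)$ and weights $\theta_i$. We have $q(x_i)=t^3$ and $\sum_i\theta_ix_i^{\otimes3}=O(t^4)$. Thus $\rho=o(t^3)$, and (3) fails for $m=\nu$.

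To prove (Nec$_N$), choose pairwise disjoint open neighbourhoods $U_i$ of the $u_i$ in the unit sphere. Choose cubic forms $p_i$ on $\mathbb R^{n-1}$ with $p_i(u_l)=-2$ for $l\ne i$. On S,

$$q(y,z)+p_i(y)\le\|y\|^3+p_i(y)-\varepsilon\psi(y).$$

The right side is nonpositive if $y=0$ or $p_i(y/\|y\|)<-1$. The unit vectors outside $U_i$ at which $p_i\ge-1$ form a compact set containing no $u_l$, and on this set ψ has a positive lower bound. Hence $q+p_i\le0$ at all small points of S whose y-component does not point into $U_i$.

The points of an N-cluster miss at least one of the $N+1$ sets $U_i$. Summing the corresponding inequality over the cluster gives (3), with $M=\max_i\|p_i\|$. ♦

**Example 3.** We return to the set of Example 1, with $\varphi=t^4$ and an arbitrary jet. Let $e_i$ and $E_{il}$ be the unit vectors and the matrix units. For the cluster $\{x_+,x_-\}$ with unit weights, ρ is of exact order $t^4$ and

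$$Z=\frac{t^2}{\rho}\,(2e_3,E_{22})+\frac{t^3}{\rho}\,(0,E_{12}+E_{21})+O(1).$$

After normalization, the two displayed vectors form a frame in $T^2_\varphi(S,x_0)$. Reflection in $x_1$ gives a second frame, in which the last vector changes sign. Therefore (Nec$_2$) requires

$$2g_3+H_{22}\le0,\qquad\text{and}\qquad H_{12}=0\ \text{ if }\ 2g_3+H_{22}=0 .$$

The jet of Example 1 violates the second requirement.

## 4 Particular cases

For convex sets the projected conditions simplify [5, Section 4]. The same is true here: the number of sequences is governed by the lines contained in the tangent cone.

**Theorem 7.** Let S be convex, and let ℓ be the dimension of the largest subspace L contained in $S'(x_0)$. Then Theorem 5 a) holds with $\nu(\ell)$ in place of ν.

In particular, let $S'(x_0)$ contain no line. Then a jet belongs to some $f\in F_\varphi$ having a local maximum at $x_0$ if and only if $q(x)\le M(\|x\|^3+\varphi(\|x\|))$ on S near $x_0$, for some M.

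*Proof.* The closed convex cone $T=S'(x_0)$ contains S. It is the sum of L and of the pointed closed convex cone $T\cap L^\perp$. Let π be the projection on L. There is a linear form a, vanishing on L, with $a(x)\ge\|x-\pi x\|$ on T. Hence, on S,

$$\|x^{\otimes3}-(\pi x)^{\otimes3}\|\le3a(x)\|x\|^2,$$

and the right side is a cubic form.

Suppose that (3) holds with $m=\nu(\ell)$. Then

$$u(x)=q(x)-3Ma(x)\|x\|^2-M\varphi(\|x\|)$$

satisfies the hypothesis of Lemma 3, with $V=L$ and $A=\{x\in S:0<\|x\|\le\delta\}$. For the resulting form p, the function $u+p-\varphi(\|x\|)$ is negative on A and has the required shape.

The last assertion follows from Theorem 3 and $\nu(0)=1$. ♦

**Remark 2.** For $1\le\ell\le n-1$ and $\varphi(t)=o(t^3)$, the number $\nu(\ell)$ cannot be lowered. To see this, place the set of Theorem 6, constructed in $\mathbb R^{\ell+1}$, in a subspace of ℝⁿ.

Finally we describe sets on which case 3 of Corollary 1 does not occur for the normal gradient, whatever the Hessian. On these sets a second order condition is at once necessary and sufficient for local maximality.

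**Theorem 8.** Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$, with $n\ge2$. Suppose that, near $x_0$,

$$S=\{(y,z): z\ge\tfrac12y'Ky+r(y)\},$$

where K is symmetric, $r(0)=0$ and $r(y)=o(\|y\|^2)$. Let $2<\sigma<s\le4$ and $c>0$. Let $f\in F_\varphi$ with $\varphi=t^s$ and $g=(0,-1)$, and put $B=H_{yy}-K$.

a) If $\sigma<3$ and $r(y)\ge c\|y\|^\sigma$, then $x_0$ is a local maximizer if and only if B is negative semidefinite.

b) If $r(y)\le-c\|y\|^\sigma$, then $x_0$ is a local maximizer if and only if B is negative definite.

*Proof.* Put $v=z-\frac12y'Ky$. Near $x_0$, the set S is given by $v\ge r(y)$, we have $\|x\|\le2\|y\|+|v|$, and

$$q(x)=-v+\tfrac12y'By+O(|v|\,\|x\|+\|y\|^3).\tag{5}$$

a) At the points with $y=td$ and $v=r(td)$, (5) gives $q=\frac12t^2d'Bd+o(t^2)$. So (Nec$_1$) forces B to be negative semidefinite.

Conversely, let B be negative semidefinite. Since $v\ge c\|y\|^\sigma$ on S and $\sigma<3$, (5) gives

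$$q\le-v/4\le-c'\|x\|^\sigma$$

near $x_0$, for some $c'>0$. As $\sigma<\min(s,3)$, (4) holds and Theorem 4 applies.

b) Let B be negative definite. Since $v\ge r(y)=o(\|y\|^2)$ on S, (5) gives $q\le-c'\|x\|^2$ on S near $x_0$, for some $c'>0$. Again Theorem 4 applies.

Conversely, suppose that $d'Bd\ge0$ for a unit vector d. The points

$$x_\pm=\big(\pm td,\ \tfrac12t^2d'Kd-ct^\sigma\big)$$

are feasible for small $t>0$. The mixed terms of q cancel in the sum, so that

$$q(x_+)+q(x_-)=t^2d'Bd+2ct^\sigma+O(t^4).$$

Moreover $x_+^{\otimes3}+x_-^{\otimes3}=O(t^4)$, and so $\rho=O(t^s)$ for this cluster with unit weights. Since $\sigma<s$, (Nec$_2$) fails. By Theorem 3, $x_0$ is not a local maximizer. ♦

**Example 4.** Let f be of class $C^4$, and consider the unit ball of the $\ell_p$ norm at the point $e_n$.

If $2<p<3$ and $f'(e_n)$ is a positive multiple of $e_n'$, then $e_n$ is a local maximizer over the ball exactly when $f''(e_n)$ is negative semidefinite on $e_n^\perp$.

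If $2<p<4$ and $f'(e_n)$ is a negative multiple of $e_n'$, then $e_n$ is a local maximizer over the closed exterior of the ball exactly when $f''(e_n)$ is negative definite on $e_n^\perp$.

Both statements follow from Theorem 8 with $K=0$ and $\sigma=p$. In both cases Theorems 1 and 2 leave undecided every Hessian which is negative semidefinite and singular on $e_n^\perp$.

## References

[1] Barone Netto A.: "Jet-detectable extrema", Proc. Amer. Math. Soc. 92 (1984) 604–608.

[2] Benko M., Gfrerer H., Ye J.J., Zhang J., Zhou J.: "Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems", arXiv:2203.10015.

[3] Bierstone E., Milman P.D., Pawłucki W.: "Differentiable functions defined in closed sets. A problem of Whitney", Invent. Math. 151 (2003) 329–352.

[4] Cabrer L.M., Mundici D.: "Severi–Bouligand tangents, Frenet frames and Riesz spaces", Adv. in Appl. Math. 64 (2015) 1–20.

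[5] Cambini A., Martein L.: "Second order optimality conditions", Report n. 126, Department of Statistics and Applied Mathematics, University of Pisa, 1997.

[6] Cambini A., Martein L., Vlach M.: "Second order tangent sets and optimality conditions", Math. Japonica 49 (1999) 451–461.

[7] Christof C., Wachsmuth G.: "No-gap second-order conditions via a directional curvature functional", arXiv:1707.07579.

[8] Fefferman C., Israel A., Luli G.K.: "Interpolation of data by smooth non-negative functions", arXiv:1603.02330.

[9] Gfrerer H.: "Second-order optimality conditions for scalar and vector optimization problems in Banach spaces", SIAM J. Control Optim. 45 (2006) 972–997.

[10] Gorokhovik V.V.: "High order tangent vectors to sets with applications to constrained optimization problems", arXiv:2208.05235.

[11] Kuo T.C.: "On C⁰-sufficiency of jets of potential functions", Topology 8 (1969) 167–171.

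[12] Le C.T.: "On directional second-order tangent sets of analytic sets and applications in optimization", arXiv:2601.09991.

[13] Ouyang W., Ye J.J., Zhang B.: "New second-order optimality conditions for directional optimality of a general set-constrained optimization problem", arXiv:2404.17696.

[14] Penot J.P.: "Second-order conditions for optimization problems with constraints", SIAM J. Control Optim. 37 (1998) 303–318.

[15] Rockafellar R.T., Wets R.J-B.: *Variational Analysis*, Springer, Berlin, 1998.
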